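# The Index of the Lagrangian and Conjugate Duality in Nonconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tanino proved that a stable problem with $p$ objectives has no conjugate duality gap, and derived stability from convexity. In Part I we show that $k$ directions of negative curvature can be compensated by $k+1$ supporting functionals. In Part II we apply this to Tanino's dual problem.

The main result concerns a finite-dimensional $C^2$ program on a small ball of radius $\rho$ about a regular point satisfying a strong second-order condition. The ordering cone is polyhedral or the weight vector is strictly positive. If the Hessian of the Lagrangian is nonsingular, then the primal infimal set equals the dual supremal set if and only if this Hessian has fewer than $p$ negative eigenvalues. Stability has its own threshold, which can be smaller. The duality gap is $\frac12\max\{0,-\sigma_p\}\rho^2+o(\rho^2)$, where $\sigma_p$ is the $p$-th smallest eigenvalue.

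Two further duality theorems need no small ball. One treats convex functions plus quadratic forms of index less than $p$ that are nonnegative at zero perturbation, under boundedness and continuity assumptions. The other treats the whole infimal set of a compact nonconvex problem with the componentwise order and small perturbations, under nondegeneracy and index conditions.

## CONTENTS

1. Introduction

Part I: Quadratic Forms and Supporting Functionals

2. Quadratic forms of finite index
3. Supporting functionals of a smooth map

Part II: Conjugate Duality in Nonconvex Multiobjective Optimization

4. The dual problem and subgradients
5. Duality for a convex function plus a quadratic form
6. Duality in smooth multiobjective optimization
7. Conclusion

## 1. Introduction

Rockafellar's conjugate duality [1] was carried over to several objectives by Tanino and Sawaragi [2], Kawasaki [3] and Tanino ([4],[5]). The main theorem of [4], Theorem 7.1, states that $\operatorname{Inf}(\mathrm P)=\operatorname{Sup}(\mathrm D)$ if the primal problem is stable. Stability is obtained there from convexity and a regularity condition.

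Later work extended the theorem to set-valued problems and weakened the regularity condition (Song [6], Boţ, Grad and Wanka [7], Dinh and Long [8]). Its sufficient conditions still rest on convexity. For convex problems, Hernández, Löhne, Rodríguez-Marín and Tammer [9] showed that dual operators of rank one suffice.

For nonconvex problems, one approach replaces the linear dual variables by augmented Lagrangians [10] or convex processes [11]. With linear dual variables, the closest results we know are the following.

- The scalar local duality theorem [12] requires the Hessian of the Lagrangian to be positive definite on the whole space.
- Polyak [13] and, for vector problems, Uderzo [14] obtain Lagrangian optimality on small balls, also in infinite dimensions. They assume that the joint derivative of the objectives and constraints is surjective, and their localized problems have convex images.
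- In integer programming, matrix multipliers can give better bounds than the convex hull relaxation (Dunbar, Sinha and Schaefer [15], Brun et al. [16]).

We determine how much negative curvature Tanino's dual problem tolerates. Consider for simplicity a $C^2$ program with the componentwise order. Restrict it to a small ball of radius $\rho$ about a regular point satisfying the strong second-order sufficient condition. Suppose that the Hessian of the Lagrangian is nonsingular, with eigenvalues $\sigma_1\leqq\sigma_2\leqq\cdots$, of which $i$ are negative. Let $s$ of the $p$ objectives have positive weight. Theorem 6.2 gives the following classification.

| Index | $\operatorname{Inf}(\mathrm P)=\operatorname{Sup}(\mathrm D)$ | (P) stable |
|---|---|---|
| $i<s$ | yes | yes |
| $s\leqq i<p$ | yes | no |
| $i\geqq p$ | no; the gap is $-\frac12\sigma_p\rho^2+o(\rho^2)$ | no |

Thus duality is decided by the $p$-th eigenvalue, whereas convexity is a condition on the first. The number of constraints does not enter the threshold. The first row includes problems with nonconvex efficient frontiers for which the rank-one dual variables of [9] leave a gap. In the second row the conclusion of Tanino's theorem holds although its hypothesis fails. When all weights are positive, we obtain the converse of his theorem for this class.

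Sufficiency does not need a unique multiplier or a nonsingular Hessian (Theorem 6.1). Theorem 5.1 is a global counterpart in locally convex spaces. It allows nonsmooth data but requires a convex unperturbed problem and some boundedness. Theorem 6.3 treats the whole infimal set of a nondegenerate compact nonconvex problem under an index condition. There the primal problem is unchanged and only the perturbations are taken small.

# Part I: Quadratic Forms and Supporting Functionals

## 2. Quadratic forms of finite index

**Definition 2.1** The index of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

The next proof uses the familiar extension of contractions from the theory of indefinite inner products [17].

**Proposition 2.1** *Let $Q$ be a continuous quadratic form of finite index $k$ on a linear topological space $Z$, nonnegative on a subspace $N$. There are continuous linear maps $T,S:Z\to R^k$ such that $T=0$ on $N$ and*

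$$Q(z)+\langle Tz,Sz\rangle\geqq0\qquad\forall z\in Z.$$

*If $Q$ is bounded on every translate of a set $\Delta\subset Z$, then $S$ is bounded on $\Delta$.*

(Proof) Let $b$ be the symmetric bilinear form of $Q$. Choose $v_1,\dots,v_k$ with $b(v_i,v_j)=-\delta_{ij}$, and put $Bz=(b(z,v_j))_{j=1}^k$. The vector $z'=z+\sum_j b(z,v_j)v_j$ is $b$-orthogonal to every $v_j$. By the maximality of $k$,

$$Q_+(z):=Q(z)+|Bz|^2=Q(z')\geqq0.$$

Let $\iota$ be the canonical map of $Z$ into the Hilbert space obtained by completing $Z/\{Q_+=0\}$ with respect to $Q_+^{1/2}$. On $N$ we have $|Bz|\leqq\|\iota z\|$. Hence $B=B_0\iota$ on $N$ for a linear contraction $B_0$ defined on the closure of $\iota N$. Let $P$ be the orthogonal projection onto that closure, and put $B'=B_0P\iota$. Then $B'=B$ on $N$ and $|B'z|^2\leqq Q_+(z)$ on $Z$. In particular $B'$ is continuous. With $T=B-B'$ and $S=B+B'$,

$$Q(z)+\langle Tz,Sz\rangle=Q_+(z)-|B'z|^2\geqq0.$$

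For the last assertion, the identity $2b(z,v_j)=Q(z+v_j)-Q(z)-Q(v_j)$ shows that $B$ is bounded on $\Delta$. So are $Q_+$ and $B'$.

**Corollary 2.1** *Let $H$ be a symmetric $n\times n$ matrix with exactly $k$ nonpositive eigenvalues. Let $A:R^n\to R^r$ be linear and let $E$ be a subspace of $R^r$. Suppose that $H$ is positive definite on $N=\{d:Ad\in E^\perp\}$. Then the tuples $(\eta_1,\dots,\eta_k)$ for which $H$ is positive definite on*

$$\{d:\langle\eta_j,Ad\rangle=0,\ j=1,\dots,k\}$$

*form a nonempty open cone in $E^k$.*

(Proof) For small $\varepsilon>0$, the form of $H-\varepsilon I$ has index $k$ and is nonnegative on $N$. Apply Proposition 2.1 to it. The components of $T$ belong to $N^\perp=A^{\mathsf T}E$, and $H$ is positive definite on $\ker T$. So the set is nonempty. It is invariant under positive scaling, and its complement is closed by compactness of the unit sphere of $R^n$.

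## 3. Supporting functionals of a smooth map

Throughout the paper $D\subset R^p$ is a pointed closed convex cone, and $e\in\operatorname{int}D$ is fixed. We write $y\leqq y'$ if $y'-y\in D$, and $y<y'$ if $y'-y\in\operatorname{int}D$. The positive polar of a cone $K$ is denoted by $K^0$. For nonempty $Y\subset R^p$, the infimal set $\operatorname{Inf}Y$ of [4] is the boundary of $Y+D$, or $\{-\infty\}$ if $Y+D=R^p$.

Let $f:R^n\to R^p$ and $g:R^n\to R^m$ be of class $C^2$, and put

$$C=\{0\}^{m'}\times R_+^{m-m'},\qquad K=C\times D,\qquad\Phi=(g,f).$$

A point $x$ is feasible if $g(x)\in-C$. Let $\Omega\subset R^n$ be a compact convex set containing a feasible point, and let $Y_\Omega=\{f(x):x\in\Omega\text{ feasible}\}$.

**Definition 3.1** A solution for $\hat y\in\operatorname{Inf}Y_\Omega$ is a feasible $\bar x\in\Omega$ with $f(\bar x)\leqq\hat y$. A multiplier for $(\bar x,\hat y)$ is a nonzero $\xi=(\lambda,\mu)\in K^0$ such that

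$$\langle\xi,(0,\hat y)-\Phi(\bar x)\rangle=0,\qquad\langle\xi,\Phi'(\bar x)(x-\bar x)\rangle\geqq0\quad\forall x\in\Omega.\tag{3.1}$$

We need the Fritz John rule in the following form.

**Lemma 3.1** *Every $\hat y\in\operatorname{Inf}Y_\Omega$ has a solution with a multiplier of norm one.*

(Proof) The closed set $\Phi(\Omega)+K$ contains $(0,\hat y)$ but not $z_l=(0,\hat y-e/l)$. Let $\Phi(x_l)+\kappa_l$ be a point of this set nearest to $z_l$, and let $\xi_l$ be the unit vector pointing from $z_l$ to it. Minimality with respect to $\kappa_l$ gives $\xi_l\in K^0$ and $\langle\xi_l,\kappa_l\rangle=0$. Minimality with respect to $x_l$ gives $\langle\xi_l,\Phi'(x_l)(x-x_l)\rangle\geqq0$ on $\Omega$. The nearest points tend to $(0,\hat y)$, so any cluster point of $(x_l,\xi_l)$ has the required properties.

For $\xi=(\lambda,\mu)\in K^0$, put

$$V(\mu)=(D\cap\mu^\perp)^\perp,\qquad s(\mu)=\dim V(\mu),\qquad E(\xi)=(C\cap\lambda^\perp)^\perp\times V(\mu).$$

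If $D=R^p_+$, then $s(\mu)$ is the number of positive components of $\mu$. If $\mu\in\operatorname{int}D^0$, then $s(\mu)=p$.

Let $H(x,\xi)$ be the Hessian at $x$ of the Lagrangian $\langle\xi,\Phi\rangle$. Its eigenvalues are $\sigma_1\leqq\dots\leqq\sigma_n$, and we set $\sigma_j=+\infty$ for $j>n$. The number of nonpositive eigenvalues is denoted by $k(x,\xi)$. Thus $\sigma_j>0$ means $k(x,\xi)<j$. Finally, let

$$N(x,\xi)=\{d:\Phi'(x)d\in E(\xi)^\perp\}.$$

**Definition 3.2** The pair $(x,\xi)$ satisfies condition (SO) if

1. $\mu\neq0$;
2. $D$ is polyhedral or $\mu\in\operatorname{int}D^0$; and
3. $H(x,\xi)$ is positive definite on $N(x,\xi)$.

For $D=R^p_+$, the space $N(x,\xi)$ is the common kernel of the derivatives of the equality constraints and of the objectives and inequality constraints with positive multipliers. So (SO) is the multiobjective form of the strong second-order sufficient condition [18].

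The next proposition replaces the supporting hyperplane of convex analysis by $k+1$ functionals. When $k=0$, the tuple in it is empty and $\eta_0=0$.

**Proposition 3.1** *Let $(x^0,\xi)$ satisfy (SO), and let $k=k(x^0,\xi)$. There is a nonempty open set $O\subset E(\xi)^k$ with the following property. Given $(\eta_1,\dots,\eta_k)\in O$, put $\eta_0=-\eta_1-\dots-\eta_k$. Then there is $\varepsilon>0$ such that, for all $\bar\xi\in K^0$ with $|\bar\xi-\xi|<\varepsilon$:*

*(1) each $\bar\xi+\eta_j$ belongs to $K^0$ and has a nonzero $R^p$-component;*

*(2) if $x$ and $\bar x$ are within $\varepsilon$ of $x^0$, if $\langle\bar\xi,\Phi'(\bar x)(x-\bar x)\rangle\geqq0$, and if $z-\Phi(\bar x)\in K\cap\bar\xi^\perp$, then*

$$\max_{0\leqq j\leqq k}\langle\bar\xi+\eta_j,\Phi(x)-z\rangle\geqq0.$$

(Proof) There is $r\in(0,|\mu|/2)$ such that $\bar\xi+\eta\in K^0$ whenever $\bar\xi\in K^0$, $\eta\in E(\xi)$, $|\bar\xi-\xi|<r$ and $|\eta|<r$. This can be checked on the two factors of $K$ separately. For a polyhedral factor, consider its finitely many generators. On a generator where $\xi$ is positive, $\bar\xi+\eta$ is positive for small $r$. On a generator where $\xi$ vanishes, $\eta$ vanishes and $\bar\xi$ is nonnegative. For the factor $D$ with $\mu\in\operatorname{int}D^0$, the claim is immediate.

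Put $A=\Phi'(x^0)$ and $H=H(x^0,\xi)$. Let $O$ consist of the tuples given by Corollary 2.1, with $E=E(\xi)$, for which $|\eta_j|<r$ for $j=0,\dots,k$. Then (1) holds for $\varepsilon\leqq r$.

In (2), the numbers $\langle\bar\xi+\eta_j,z-\Phi(\bar x)\rangle$ are nonnegative and have sum zero. They all vanish, so we may take $z=\Phi(\bar x)$. If no $\varepsilon$ works, there are $x_l,\bar x_l\to x^0$ and $\bar\xi_l\to\xi$ such that

$$\langle\bar\xi_l,\Phi'(\bar x_l)(x_l-\bar x_l)\rangle\geqq0,\qquad\langle\bar\xi_l+\eta_j,\Phi(x_l)-\Phi(\bar x_l)\rangle<0\quad\forall j.\tag{3.2}$$

Then $t_l=|x_l-\bar x_l|>0$, and we may assume that $(x_l-\bar x_l)/t_l$ tends to a unit vector $d$. Dividing (3.2) by $t_l$ and passing to the limit gives

$$\langle\xi,Ad\rangle\geqq0,\qquad\langle\xi+\eta_j,Ad\rangle\leqq0\quad\forall j.$$

The numbers $\langle\eta_j,Ad\rangle$ are therefore nonpositive. Their sum is zero, so they vanish. By the choice of $O$, $\langle d,Hd\rangle>0$.

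Now average the strict inequalities in (3.2), and use Taylor's formula together with the first inequality. We obtain

$$0>\langle\bar\xi_l,\Phi(x_l)-\Phi(\bar x_l)\rangle\geqq\tfrac12t_l^2\big(\langle d,Hd\rangle+o(1)\big),$$

a contradiction.

# Part II: Conjugate Duality in Nonconvex Multiobjective Optimization

## 4. The dual problem and subgradients

We recall the framework of [4, Section 7]. Let $X$ and $U$ be locally convex spaces, and let $\varphi:X\times U\to R^p\cup\{+\infty\}$. The set where $\varphi$ is finite is denoted by $\operatorname{dom}\varphi$, and we assume that it meets $X\times\{0\}$. The perturbation map and the primal value are

$$W(u)=\operatorname{Inf}\{\varphi(x,u):x\in X\},\qquad\operatorname{Inf}(\mathrm P)=W(0).$$

The dual variables are all continuous linear operators $\Lambda:U\to R^p$, with no sign restriction. The dual objective and the dual value are

$$-\varphi^*(0,\Lambda)=\operatorname{Inf}\{\varphi(x,u)-\Lambda u:x\in X,\ u\in U\},\qquad\operatorname{Sup}(\mathrm D)=\operatorname{Sup}\bigcup_\Lambda[-\varphi^*(0,\Lambda)],$$

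where $\operatorname{Sup}Y=-\operatorname{Inf}(-Y)$. By Proposition 6.2 and Lemma 7.1 of [4], $\Lambda$ is a subgradient of $W$ at $(0;\hat y)$, for $\hat y\in W(0)$, exactly when $\hat y\in-\varphi^*(0,\Lambda)$. Problem (P) is stable if every $\hat y\in W(0)$ has a subgradient.

We measure these sets along $e$, using the standard scalarization of [19]. For $y\in R^p$, put

$$\alpha(y)=\inf\{t:\varphi(x,0)\leqq y+te\text{ for some }x\},$$

$$\beta_\Lambda(y)=\inf\{t:\varphi(x,u)-\Lambda u\leqq y+te\text{ for some }(x,u)\},\qquad\beta=\sup_\Lambda\beta_\Lambda.$$

Clearly $\beta\leqq\alpha<+\infty$. Each of these functions is nonincreasing for the order of $D$ and decreases by $t$ when $te$ is added to its argument. Hence each is either identically $-\infty$, or finite and Lipschitz. If $\alpha\equiv-\infty$, both values are $\{-\infty\}$. From now on $\alpha$ is finite.

**Definition 4.1** The duality gap is $\Gamma=\sup_y(\alpha(y)-\beta(y))$.

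**Proposition 4.1** *(1) $\operatorname{Inf}(\mathrm P)=\{\alpha=0\}$. The equality $\operatorname{Inf}(\mathrm P)=\operatorname{Sup}(\mathrm D)$ is equivalent to $\Gamma=0$, and also to $\beta\geqq0$ on $\operatorname{Inf}(\mathrm P)$.*

*(2) For $\hat y\in\operatorname{Inf}(\mathrm P)$, an operator $\Lambda$ is a subgradient at $(0;\hat y)$ if and only if $\beta_\Lambda(\hat y)\geqq0$, that is, if and only if no $(x,u)$ satisfies $\varphi(x,u)-\Lambda u<\hat y$.*

(Proof) We have $\alpha(y)<0$ exactly when $\varphi(x,0)<y$ for some $x$, and likewise for $\beta_\Lambda$. So the finite parts of $\operatorname{Inf}(\mathrm P)$ and $-\varphi^*(0,\Lambda)$ are the zero sets of $\alpha$ and $\beta_\Lambda$. Since $\beta_\Lambda\leqq\alpha$, this proves (2).

The finite points strictly below some point of $\bigcup_\Lambda[-\varphi^*(0,\Lambda)]$ form the set $\{\beta>0\}$. Thus $\operatorname{Sup}(\mathrm D)=\{\beta=0\}$ if $\beta$ is finite, and $\operatorname{Sup}(\mathrm D)=\{-\infty\}$ otherwise. Every line parallel to $e$ meets $\operatorname{Inf}(\mathrm P)$ once, and $\alpha-\beta$ is constant along it. This proves (1).

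We say that $\varphi$ is bounded below if $b\leqq\varphi(x,u)$ on $\operatorname{dom}\varphi$ for some $b\in R^p$. The next proposition assembles up to $p$ functionals into one operator.

**Proposition 4.2** *Let $\hat y\in\operatorname{Inf}(\mathrm P)$ and $k<p$. Suppose that continuous linear functionals $\lambda_j$ on $U$ and vectors $\mu_j\in D^0\setminus\{0\}$ satisfy*

$$\max_{0\leqq j\leqq k}\big[\langle\lambda_j,u\rangle+\langle\mu_j,\varphi(x,u)-\hat y\rangle\big]\geqq0\qquad\forall(x,u)\in\operatorname{dom}\varphi.\tag{4.1}$$

*(1) If the $\mu_j$ are linearly independent, then $W$ has a subgradient at $(0;\hat y)$.*

*(2) If $\varphi$ is bounded below, then $\beta(\hat y)=0$.*

(Proof) (1) Choose $a_j\in R^p$ with $\langle\mu_i,a_j\rangle=\delta_{ij}$, and put $\Lambda u=-\sum_j\langle\lambda_j,u\rangle a_j$. The $j$-th bracket in (4.1) equals $\langle\mu_j,\varphi(x,u)-\Lambda u-\hat y\rangle$. All brackets would be negative if $\varphi(x,u)-\Lambda u<\hat y$. Hence $\beta_\Lambda(\hat y)\geqq0$.

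(2) Since $D$ is pointed, $D^0$ contains linearly independent vectors $\nu_0,\dots,\nu_k$. The vectors $\mu_j+t\nu_j$ are independent for all small $t>0$, because one of their maximal minors is a nonzero polynomial in $t$. Fix $\varepsilon>0$ and put $y=\hat y-\varepsilon e$. Replacing $\mu_j$ by $\mu_j+t\nu_j$ and $\hat y$ by $y$ adds

$$\varepsilon\langle\mu_j,e\rangle+t\langle\nu_j,\varphi(x,u)-y\rangle$$

to the $j$-th bracket. For small $t$ this is nonnegative on all of $\operatorname{dom}\varphi$. The argument of (1) then gives $\Lambda$ with $\beta_\Lambda(y)\geqq0$. Thus $\beta(\hat y)\geqq-\varepsilon$ for every $\varepsilon>0$, while $\beta(\hat y)\leqq\alpha(\hat y)=0$.

## 5. Duality for a convex function plus a quadratic form

We use the following scalar theorem [20, Chapter III, Proposition 2.3]. Let $h:X\times U\to R\cup\{+\infty\}$ be convex, let $\inf h(\cdot,0)$ be finite, and let $h(x^0,\cdot)$ be finite and continuous at $0$ for some $x^0$. Then some continuous linear functional $\lambda$ satisfies $h(x,u)+\langle\lambda,u\rangle\geqq\inf h(\cdot,0)$ for all $(x,u)$.

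Outside $\operatorname{dom}\varphi$ we set $\langle\mu,\varphi\rangle=+\infty$.

**Theorem 5.1** *Let $\varphi$ be bounded below, and let $\varphi(x^0,\cdot)$ be finite and continuous at $0$ for some $x^0$. Suppose that for each $\mu\in D^0\setminus\{0\}$ there is a continuous quadratic form $Q_\mu$ on $X\times U$ such that*

*(i) $\langle\mu,\varphi\rangle-Q_\mu$ is convex;*

*(ii) $Q_\mu$ has index less than $p$ and is nonnegative on $X\times\{0\}$;*

*(iii) $Q_\mu$ is bounded on every translate of $\operatorname{dom}\varphi$ (as is the case if $\operatorname{dom}\varphi$ is bounded).*

*Then $\operatorname{Inf}(\mathrm P)=\operatorname{Sup}(\mathrm D)$.*

(Proof) By (i) and (ii), every function $\langle\mu,\varphi(\cdot,0)\rangle$ is convex. Hence the sum of $D$ and the set of finite values of $\varphi(\cdot,0)$ is convex. Let $\hat y\in\operatorname{Inf}(\mathrm P)$. A supporting hyperplane at $\hat y$ gives $\mu\in D^0\setminus\{0\}$ with $\langle\mu,\varphi(x,0)\rangle\geqq\langle\mu,\hat y\rangle$ for all $x$.

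Let $k$ be the index of $Q_\mu$. Take $T$ and $S$ from Proposition 2.1 with $N=X\times\{0\}$. For $z=(x,u)$, put

$$h(z)=\langle\mu,\varphi(z)\rangle+\langle Tz,Sz\rangle.$$

This is the sum of the convex function in (i) and a nonnegative quadratic form, so it is convex. Moreover $h(x,0)=\langle\mu,\varphi(x,0)\rangle$. The scalar theorem gives $\lambda$ with

$$\langle\lambda,u\rangle+\langle Tz,Sz\rangle+\langle\mu,\varphi(z)-\hat y\rangle\geqq0\qquad\forall z\in\operatorname{dom}\varphi.$$

By (iii), $S(\operatorname{dom}\varphi)$ lies in a simplex of $R^k$, with vertices $c_0,\dots,c_k$. Since $Tz=T(0,u)$,

$$\langle Tz,Sz\rangle\leqq\max_j\langle T(0,u),c_j\rangle\qquad\forall z\in\operatorname{dom}\varphi.$$

So (4.1) holds with $\mu_j=\mu$ and $\lambda_j=\lambda+\langle T(0,\cdot),c_j\rangle$. Propositions 4.2(2) and 4.1 complete the proof.

**Remark 5.1** If $\varphi$ is convex, take $Q_\mu=0$. Then $k=0$, and Proposition 4.2(1) applies without a lower bound on $\varphi$. This recovers the convex duality result of [4], with the regularity condition in its continuity form.

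**Remark 5.2** The bound on the index is sharp for every cone $D$. Let $X=\{0\}$ and $U=R^p$. Put $\varphi(0,u)=-|u|^2e$ for $|u|\leqq1$, and $\varphi=+\infty$ elsewhere. All the assumptions hold except that the index is $p$. Since $R^p/Re$ has dimension $p-1$, every $\Lambda$ maps some unit vector to a nonnegative multiple of $e$. Hence $\beta(0)\leqq-1$, whereas $\alpha(0)=0$.

## 6. Duality in smooth multiobjective optimization

We return to the data of Section 3, so the primal problem itself may be nonconvex. Put

$$\varphi(x,u)=\begin{cases}f(x)&\text{if }x\in\Omega\text{ and }u\in g(x)+C,\\+\infty&\text{otherwise.}\end{cases}$$

This function is bounded below, and $\operatorname{Inf}(\mathrm P)=\operatorname{Inf}Y_\Omega$. For $\delta>0$, let $\varphi^\delta$ equal $\varphi$ when $|u|\leqq\delta$ and $+\infty$ otherwise. It is another perturbation function for the same primal problem.

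When $\Omega$ is the closed Euclidean ball of radius $\rho$ about a feasible point $x^0$, we write $(\mathrm P_\rho)$, $(\mathrm D_\rho)$ and $\Gamma_\rho$ for the problems and the gap defined by $\varphi$. The set of Fritz John multipliers at $x^0$ is

$$M(x^0)=\{\xi=(\lambda,\mu)\in K^0\setminus\{0\}:\Phi'(x^0)^{\mathsf T}\xi=0,\ \langle\lambda,g(x^0)\rangle=0\}.$$

**Theorem 6.1** *Let $x^0$ be feasible, and let $(x^0,\xi)$ satisfy (SO) for every $\xi\in M(x^0)$.*

*(1) If $\sigma_p>0$ for every $\xi\in M(x^0)$, then $\operatorname{Inf}(\mathrm P_\rho)=\operatorname{Sup}(\mathrm D_\rho)$ for all small $\rho>0$.*

*(2) If $\sigma_{s(\mu)}>0$ for every $\xi\in M(x^0)$, then $(\mathrm P_\rho)$ is stable for all small $\rho>0$.*

(Proof) Let $x^0=0$. If the assertion fails, there are $\rho_l\to0$, with $\rho_l\leqq1$, and points $\hat y_l\in\operatorname{Inf}(\mathrm P_{\rho_l})$ at which $\beta<0$ in case (1), or at which there is no subgradient in case (2). Take $\bar x_l$ and unit multipliers $\bar\xi_l=(\bar\lambda_l,\bar\mu_l)$ from Lemma 3.1. By (3.1),

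$$\langle\bar\lambda_l,g(\bar x_l)\rangle=0,\qquad\Phi'(\bar x_l)^{\mathsf T}\bar\xi_l=-\nu_l\bar x_l,$$

where $\nu_l\geqq0$, and $\nu_l=0$ unless $|\bar x_l|=\rho_l$. Choose $c>0$ such that, on the unit ball,

$$|\Phi(x)-\Phi(\bar x)-\Phi'(\bar x)(x-\bar x)|\leqq c|x-\bar x|^2.$$

Suppose first that $\nu_l>2c$ for some $l$. Here we use the curvature of the ball, as in [13]. For $|x|\leqq\rho_l=|\bar x_l|$ we have $-\langle\bar x_l,x-\bar x_l\rangle\geqq\frac12|x-\bar x_l|^2$. Therefore

$$\langle\bar\xi_l,\Phi(x)-(0,\hat y_l)\rangle\geqq(\nu_l/2-c)|x-\bar x_l|^2\geqq0.$$

At $x=0$ the left side is positive, while $\langle\bar\lambda_l,g(0)\rangle\leqq0$. Thus $\bar\mu_l\ne0$. For $(x,u)\in\operatorname{dom}\varphi$,

$$(u,\varphi(x,u)-\hat y_l)\in\Phi(x)-(0,\hat y_l)+K.\tag{6.1}$$

So (4.1) holds with $k=0$, and there is a subgradient at $(0;\hat y_l)$. This is a contradiction in both cases.

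Hence $\{\nu_l\}$ is bounded. Along a subsequence, $\bar\xi_l\to\xi=(\lambda,\mu)\in M(0)$. Put $k=k(0,\xi)$, which is less than $p$, and fix a tuple $(\eta_j)\in O$ from Proposition 3.1. For large $l$, that proposition applies with $\bar x=\bar x_l$, $z=(0,\hat y_l)$ and every $x$ in the ball. By (6.1), the functionals $\bar\xi_l+\eta_j$ satisfy (4.1). Proposition 4.2(2) gives a contradiction in case (1).

In case (2), $k<s(\mu)$. Write $\eta_j'\in V(\mu)$ for the $R^p$-component of $\eta_j$. Since $O$ is open, we can choose the tuple so that $\mu,\eta_1',\dots,\eta_k'$ are independent. For large $l$, the vectors $\bar\mu_l,\eta_1',\dots,\eta_k'$ are independent too. The $k+1$ vectors $\bar\mu_l+\eta_j'$, $j=0,\dots,k$, have the same span, since their mean is $\bar\mu_l$. Now Proposition 4.2(1) gives a contradiction.

**Remark 6.1** If $\Phi'(x^0)$ is surjective, as in [13] and [14], then $M(x^0)$ is empty and the hypotheses are void. For $p=1$, the eigenvalue condition is the positive definiteness required in [12]. In general, $\sigma_p>0$ holds as soon as the Hessian is positive definite in all but $p-1$ of the variables.

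For the converse we use a rank assumption of the kind introduced by Smale [21].

**Definition 6.1** A feasible point $x^0$ is regular if the gradients at $x^0$ of the objectives and the active constraints satisfy exactly one nontrivial linear relation up to a factor, and this relation is given by some $\xi=(\lambda,\mu)\in M(x^0)$ with $\langle\mu,e\rangle=1$.

At a regular point, $M(x^0)$ is the ray through $\xi$. The symbols $H$, $N$, $\sigma_j$ and $s$ then refer to this normalized multiplier.

**Lemma 6.1** *Let $x^0$ be regular and let $F=f'(x^0)$. There are a linear map $G:R^n\to R^m$ and a local diffeomorphism $\chi$, with $\chi(0)=x^0$ and $\chi'(0)=I$, such that for small $w$*

$$Gw\in g(\chi(w))+C,\qquad f(\chi(w))=f(x^0)+Fw+q(w)e,$$

*where $q(w)=\frac12\langle w,Hw\rangle+o(|w|^2)$.*

(Proof) Let $x^0=0$, and let $J$ be the set of active constraints, including the equalities. Put

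$$L(x)=\langle\xi,\Phi(x)-\Phi(0)\rangle,\qquad\Theta(x)=\big(g_J(x),\ f(x)-f(0)-L(x)e\big).$$

The map $\Theta$ takes values in the hyperplane orthogonal to $(\lambda_J,\mu)$. Since $L'(0)=0$, its derivative at $0$ is $A=(g_J'(0),F)$. By regularity, $A$ maps onto this hyperplane. Let $A^+$ be a right inverse, and put

$$w(x)=x+A^+(\Theta(x)-Ax).$$

Then $w(0)=0$, $w'(0)=I$ and $Aw(x)=\Theta(x)$. Let $\chi$ be the local inverse of $w(\cdot)$, and let $q=L\circ\chi$. Let $G$ have the rows $g_j'(0)$ for $j\in J$ and zero rows otherwise. The assertions follow from $\Theta(\chi(w))=Aw$, since the inactive constraints remain negative near $0$.

**Proposition 6.1** *Let $x^0\in\operatorname{int}\Omega$ be regular. The following hold for $\varphi$ and for every $\varphi^\delta$.*

*(1) If $\sigma_p<0$, then $\beta(f(x^0))<0$. For $(\mathrm P_\rho)$, moreover, $\beta(f(x^0))\leqq\frac12\sigma_p\rho^2+o(\rho^2)$.*

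*(2) If $\sigma_s<0$ and $d^0$ is in the relative interior of $D\cap\mu^\perp$, then $\beta_\Lambda(f(x^0)+d^0)<0$ for every $\Lambda$.*

*(3) If (SO) holds, then $x^0$ has a neighborhood in which no feasible $x$ satisfies $f(x)<f(x^0)+d^0$ for any $d^0\in D\cap\mu^\perp$.*

(Proof) By Lemma 6.1, for all small $t>0$, all unit vectors $w$ and all $\Lambda$,

$$\varphi(\chi(tw),tGw)-\Lambda(tGw)=f(x^0)+t(F-\Lambda G)w+q(tw)e.\tag{6.2}$$

The same holds for $\varphi^\delta$.

(1) The space $R^p/Re$ has dimension $p-1$. Hence the span of the first $p$ eigenvectors of $H$ contains a unit vector $w$ with $(F-\Lambda G)w=-\gamma e$. Changing the sign of $w$ if necessary, we have $\gamma\geqq0$. By (6.2),

$$\beta_\Lambda(f(x^0))\leqq q(tw)\leqq\tfrac12\sigma_pt^2+o(t^2).$$

Neither the admissible range of $t$ nor the bound on the remainder depends on $\Lambda$, so the same estimate holds for $\beta$. For $(\mathrm P_\rho)$ we may take $t=\rho-o(\rho)$, since $\chi'(0)=I$.

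(2) The space $V(\mu)^\perp$ is the span of $D\cap\mu^\perp$, and $V(\mu)^\perp+Re$ has codimension $s-1$. As in (1), there is a unit vector $w$ in the span of the first $s$ eigenvectors with

$$(F-\Lambda G)w=v-\gamma e,\qquad v\in V(\mu)^\perp,\quad\gamma\geqq0.$$

For small $t>0$ we have $d^0-tv\in D$ and $q(tw)<0$. The vector (6.2) is then strictly below $f(x^0)+d^0$.

(3) Apply Proposition 3.1 with $\bar x=x^0$, $\bar\xi=\xi$ and $z=(0,f(x^0)+d^0)$. A feasible $x$ with $f(x)<f(x^0)+d^0$ would make every $\langle\xi+\eta_j,\Phi(x)-z\rangle$ negative.

We can now prove the main result.

**Theorem 6.2** *Let $x^0$ be regular, and let $D$ be polyhedral or $\mu\in\operatorname{int}D^0$.*

*(1) If $H$ is positive semidefinite on $N$, then*

$$\Gamma_\rho=\tfrac12\max\{0,-\sigma_p\}\,\rho^2+o(\rho^2)\qquad(\rho\to0).$$

*(2) Let $H$ be positive definite on $N$ and nonsingular, with index $i$. Then, for all small $\rho>0$,*

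$$\operatorname{Inf}(\mathrm P_\rho)=\operatorname{Sup}(\mathrm D_\rho)\iff i<p,$$

$$(\mathrm P_\rho)\text{ is stable}\iff i<s.$$

(Proof) (1) For $\theta>0$, replace $f$ by $f+\frac\theta2|x-x^0|^2e$, and denote the resulting functions on the ball by $\alpha^\theta$ and $\beta^\theta$. Then

$$\alpha\leqq\alpha^\theta\leqq\alpha+\tfrac\theta2\rho^2,\qquad\beta^\theta\leqq\beta+\tfrac\theta2\rho^2.$$

The multipliers at $x^0$ are unchanged, and $H$ becomes $H+\theta I$. So the modified problem satisfies (SO).

If $\theta>\max\{0,-\sigma_p\}$, Theorem 6.1(1) gives $\alpha^\theta=\beta^\theta$ for small $\rho$. Hence $\Gamma_\rho\leqq\theta\rho^2/2$. This proves the upper estimate.

The lower estimate needs proof only when $\sigma_p<0$. For every $\theta>0$, Proposition 6.1(3) gives $\alpha^\theta(f(x^0))=0$ for small $\rho$. Together with Proposition 6.1(1) for the original problem, this yields

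$$\Gamma_\rho\geqq\alpha(f(x^0))-\beta(f(x^0))\geqq-\tfrac12(\theta+\sigma_p)\rho^2+o(\rho^2).$$

Since $\theta>0$ is arbitrary, (1) follows.

(2) Both conditions on $i$ are sufficient by Theorem 6.1. If $i\geqq p$, then $\Gamma_\rho>0$ for small $\rho$ by (1). If $i\geqq s$, take $d^0$ in the relative interior of $D\cap\mu^\perp$. By Proposition 6.1(3), $f(x^0)+d^0\in\operatorname{Inf}(\mathrm P_\rho)$ for small $\rho$. By Proposition 6.1(2), there is no subgradient at this point.

We next keep $\Omega$ fixed and restrict only the perturbations. Several branches of solutions may then meet at one point of the infimal set.

**Theorem 6.3** *Let $D=R^p_+$. Suppose that every $\hat y\in\operatorname{Inf}(\mathrm P)$ has only finitely many solutions $x^1,\dots,x^r$, and that for every choice of multipliers $\xi^a=(\lambda^a,\mu^a)$ for $(x^a,\hat y)$:*

*(i) each $(x^a,\xi^a)$ satisfies (SO);*

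*(ii) there are subspaces $V_a$, whose sum is direct, with*

$$\mu^a\in V_a\subset V(\mu^a),\qquad\dim V_a=1+k(x^a,\xi^a).$$

*Then, for all small $\delta>0$, Problem (P) is stable with respect to $\varphi^\delta$. In particular $\operatorname{Inf}(\mathrm P)=\operatorname{Sup}(\mathrm D)$ for the dual problem defined by $\varphi^\delta$.*

For $r=1$, condition (ii) says that $\sigma_s>0$. If all weights are positive, it says that the $\mu^a$ are independent and $\sum_a(1+k(x^a,\xi^a))\leqq p$.

(Proof) Suppose that $\delta_l\to0$ and that $\hat y_l\in\operatorname{Inf}(\mathrm P)$ has no subgradient with respect to $\varphi^{\delta_l}$. Let $c=1+\max\{f_i(x):x\in\Omega,\ 1\leqq i\leqq p\}$. Let $y_l$ be obtained from $\hat y_l$ by lowering to $c$ every component greater than $c$. This changes neither of the relations $f(x)\leqq\hat y_l$ and $f(x)<\hat y_l$ for $x\in\Omega$. So $\{y_l\}$ is a bounded sequence in $\operatorname{Inf}(\mathrm P)$, and we may assume that $y_l\to\hat y\in\operatorname{Inf}(\mathrm P)$.

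Let $x^1,\dots,x^r$ be the solutions for $\hat y$. Let $\Omega_a$ be the intersection of $\Omega$ with a closed ball about $x^a$ containing no other solution, and let $\alpha_a$ be the function $\alpha$ for $\Omega_a$. Then $\alpha_a\geqq\alpha$ and $\alpha_a(\hat y)=0$. Hence

$$y_l^a:=y_l+\alpha_a(y_l)e\in\operatorname{Inf}Y_{\Omega_a},\qquad y_l\leqq y_l^a,\qquad y_l^a\to\hat y.$$

Lemma 3.1, applied on $\Omega_a$, gives solutions $\bar x_l^a$ and unit multipliers $\bar\xi_l^a$ for $y_l^a$. Along a subsequence, $\bar x_l^a\to x^a$ and $\bar\xi_l^a\to\xi^a$. The limit is a multiplier for $(x^a,\hat y)$ on $\Omega_a$, and hence on $\Omega$ by convexity.

Put $k_a=k(x^a,\xi^a)$, and let $O_a$ be the set from Proposition 3.1. Choose tuples $(\eta_j^a)\in O_a$ so that all the $\mu^a$, together with the $R^p$-components of all $\eta_j^a$ with $j\geqq1$, are independent. This is possible because, by (ii), some maximal minor of these vectors is a nonzero polynomial on $\prod_aE(\xi^a)^{k_a}$. Such a polynomial cannot vanish on the open set $\prod_aO_a$.

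Write $\bar\xi_l^a+\eta_j^a=(\lambda_{lj}^a,\mu_{lj}^a)$ for $j=0,\dots,k_a$. As in the proof of Theorem 6.1, the family $\{\mu_{lj}^a\}_{a,j}$ converges to an independent family. So, for large $l$, there is a bounded sequence of matrices $\Lambda_l$ with

$$\Lambda_l^{\mathsf T}\mu_{lj}^a=-\lambda_{lj}^a\qquad\forall a,j.$$

Since $\Lambda_l$ is not a subgradient, there are $x_l\in\Omega$ and $u_l\in g(x_l)+C$ with $|u_l|\leqq\delta_l$ and $f(x_l)-\Lambda_lu_l<\hat y_l$. As $\Lambda_lu_l\to0$, we also have $f(x_l)-\Lambda_lu_l<y_l$ for large $l$. Every cluster point of $\{x_l\}$ is therefore a solution for $\hat y$. We may assume that $x_l\to x^a$ and $x_l\in\Omega_a$. Since

$$(u_l,f(x_l)-y_l)\in\Phi(x_l)-(0,y_l^a)+K,$$

Proposition 3.1 gives, for large $l$, an index $j$ such that

$$0\leqq\langle\lambda_{lj}^a,u_l\rangle+\langle\mu_{lj}^a,f(x_l)-y_l\rangle=\langle\mu_{lj}^a,f(x_l)-\Lambda_lu_l-y_l\rangle<0.$$

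This contradiction proves stability. The equality of the values follows from Proposition 4.1.

**Corollary 6.1** *Let $D=R_+^p$. Suppose that each point of $\operatorname{Inf}(\mathrm P)$ has exactly one solution, and that all solutions lie in $\operatorname{int}\Omega$, are regular and satisfy (SO). For (P) to be stable with respect to some $\varphi^\delta$, it is sufficient that $\sigma_s>0$ at every solution, and necessary that $\sigma_s\geqq0$ at every solution.*

(Proof) Sufficiency is Theorem 6.3. For necessity, let $x^0$ be a solution with $\sigma_s<0$. It is the only feasible point of $\Omega$ with $f(x)\leqq f(x^0)$. Take a small $d^0$ in the relative interior of $D\cap\mu^\perp$. By compactness, any feasible $x\in\Omega$ with $f(x)<f(x^0)+d^0$ is close to $x^0$. Proposition 6.1(3) shows that there is none. Thus $f(x^0)+d^0\in\operatorname{Inf}(\mathrm P)$, and Proposition 6.1(2) excludes a subgradient there.

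In the two examples below, $D=R_+^2$, $e=(1,1)$, and the only constraint is $g(x)=x_1=0$.

**Example 6.1** (Stability with a nonconvex frontier) Let $\Omega=[-1,1]^2$ and $f=(\psi+x_2,\ \psi-x_2)$, where

$$\psi(x)=(x_1+x_2)^2-2(x_1-x_2)^2+2(x_1-x_2)^4.$$

Put $h(t)=\psi(0,t)=\psi(t,0)=2t^4-t^2$, and let $t^*\in(\frac12,1)$ be the only real root of $h'=1$. On the feasible segment, each objective first strictly decreases and then strictly increases. So each infimal point has one solution, and the solutions are the points $(0,t)$ with $|t|\leqq t^*$. They are regular, with

$$\mu=\tfrac12\big(1-h'(t),\,1+h'(t)\big),$$

and $H$ has the eigenvalues $4$ and $48t^2-8$. For $|t|<t^*$ we have $s=2$ and $N=\{0\}$. For $|t|=t^*$ the matrix $H$ is positive definite. Hence Corollary 6.1 gives stability for small $\delta$, and Theorem 6.2 gives stability on small balls about $0$.

The efficient point $0$ minimizes no weighted sum, even locally: the weights would have to be equal, and $h(t)<0$ for small $t\ne0$. Moreover, if $\Lambda\in D\cup(-D)$, then $f(t,0)-\Lambda t\leqq h(t)e$ for one of the two signs of $t$. So the dual variables of [9], which are multiples of a vector in $\operatorname{int}D$, leave a positive gap on every ball about $0$ and for every $\delta$. In contrast, $\Lambda=(1,-1)^{\mathsf T}$ is a subgradient at $(0;0)$. Indeed, with $\tau=|x_1-x_2|$,

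$$\max_i\,(f(x)-\Lambda x_1)_i=\psi(x)+\tau\geqq\tau-2\tau^2+2\tau^4\geqq0.$$

**Example 6.2** (Duality without stability) Let $f(x)=(x_2^2-x_1^2,\ x_2)$. The origin is regular, with $\mu=(1,0)$, $N=\{d:d_1=0\}$ and $H=\operatorname{diag}(-2,2)$. Thus $i=s=1<p$. For all small $\rho$ we have $\operatorname{Inf}(\mathrm P_\rho)=\operatorname{Sup}(\mathrm D_\rho)$, although $(\mathrm P_\rho)$ is not stable.

## 7. Conclusion

A dual operator with values in $R^p$ can carry $p$ supporting functionals, and these compensate for $p-1$ directions of negative curvature. On small balls about the nondegenerate points of Theorem 6.2 this count is exact. It gives necessary and sufficient conditions for both the conclusion and the hypothesis of Tanino's duality theorem, and the $p$-th eigenvalue gives the leading term of the gap. Theorems 5.1 and 6.3 apply the same count beyond small balls.

When $\sigma_p=0$, Theorem 6.2 shows that the gap is $o(\rho^2)$ but does not decide whether it vanishes. The smooth duality theorems also leave open the case of boundary weights for nonpolyhedral cones.
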